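# Distribution of roots of Szegő polynomials of Gaussian white noise, for degrees between the sample length and its square

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\Phi_n$ be the Szegő (Yule–Walker) polynomial of degree $n$ built from the autocorrelations of $N+1$ samples of real Gaussian white noise. We show that if $N\to\infty$ with $N\ll n\ll N^2$, all but a vanishing fraction of its roots are locally equispaced. The empirical distribution of $(n/N)^2|z|^n$ over the roots tends in probability to the law of the modulus of an isotropic planar Cauchy variable of scale $\pi/12$. In the same range, the relative excess of the prediction error over its value at infinite degree is asymptotic to $\pi^2N^2/(36n^2)$. When $N^2/n$ has a finite positive limit, the roots are still locally equispaced, and their limiting radial distribution is an explicit functional of a Poisson process.

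## I. Introduction

Let $c_0,\dots,c_N$ be independent standard real Gaussian variables, and put
$$X(z)=N^{-1/2}\sum_{k=0}^Nc_kz^k .$$
The Szegő polynomial $\Phi_n$ of this sample is the monic polynomial of degree $n$ which attains
$$\sigma_n^2=\min_\Phi\int_0^{2\pi}|\Phi(e^{i\theta})|^2\,|X(e^{i\theta})|^2\,\frac{d\theta}{2\pi}.\tag{1.1}$$
Its coefficients solve the Yule–Walker equations for the sample autocorrelations, and its roots lie in the unit disk. As $n\to\infty$, the prediction error $\sigma_n^2$ decreases to $\sigma_\infty^2=\exp\int\ln|X|^2\,d\theta/2\pi$.

These roots motivated the work of Mezincescu, Bessis, Fournier, Mantica and Aaron [1], who report that for $1\ll n\ll N$ they resemble a one-dimensional crystal. In that range they model $\Phi_n$ by a monic polynomial with independent Gaussian coefficients of variance $1/N$. With
$$\lambda=N/n,$$
they find that the expected fraction of roots of the model with $2n\ln|z|>\xi$ is asymptotically
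$$\Big(\frac1\xi-\frac1{e^\xi-1}\Big)\exp\Big(-\frac{\lambda\xi}{1-e^{-\xi}}\Big).\tag{1.2}$$
As $\lambda\to0$ the leading monomial becomes irrelevant, and (1.2) turns into the law of Shepp and Vanderbei [2] for the disordered roots of a Kac polynomial.

The polynomial $\Phi_n$ itself is defined for every $n$. For $n>N$ it gives the least-squares inverse filter of the sample, with more coefficients than there are data. We ask what becomes of the crystal in this range, which the model of [1] was not meant to cover. The answer is the opposite of what (1.2) suggests: for small $\lambda$ the roots form a crystal again, with a different radial law.

Fix an integer $k\ge1$ and $\delta>0$. Call a root $z$ *regular* if $v\mapsto\Phi_n(ze^{v/n})$ has exactly $2k+1$ zeros in $|v|\le(2k+1)\pi$, and they can be labelled so that $|v_j-2\pi ij|<\delta$ for $|j|\le k$. We say that the roots *crystallize* if, for all $k$ and $\delta$, the fraction of regular roots tends to one in probability.

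**Theorem 1.** *Let $N\to\infty$, $n/N\to\infty$ and $n/N^2\to0$. Then the roots of $\Phi_n$ crystallize. Moreover, in probability, for every real $\xi$,*
$$\frac1n\,\#\Big\{\text{roots } z:\ 2n\ln|z|>2\ln\frac{\pi\lambda^2}{12}+\xi\Big\}\longrightarrow\frac1{\sqrt{1+e^{\xi}}},\tag{1.3}$$
*and*
$$\lambda^{-2}\Big(\frac{\sigma_n^2}{\sigma_\infty^2}-1\Big)\longrightarrow\frac{\pi^2}{36}.\tag{1.4}$$

Equivalently to (1.4), the squared sample partial autocorrelations at lags beyond $n$ have sum asymptotic to $\pi^2\lambda^2/36$.

**Theorem 2.** *Let $N\to\infty$ and $N^2/n\to\kappa\in(0,\infty)$. Then the roots of $\Phi_n$ crystallize. Let $(\theta_j,y_j,\psi_j)$ be a Poisson process on $(0,\pi)\times(0,\infty)\times[0,2\pi)$ of intensity $\kappa/(12\pi^2)$, and put*
$$Z^{(\kappa)}(z)=\frac1\kappa\sum_j\frac{y_j}{\sinh y_j}\Big(\frac{e^{i\psi_j}}{z-e^{i\theta_j}}+\frac{e^{-i\psi_j}}{z-e^{-i\theta_j}}\Big).\tag{1.5}$$
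*The empirical distribution of $\lambda^{-2}|z|^n$ over the roots converges in law to the image of $d\theta/2\pi$ under $\theta\mapsto|Z^{(\kappa)}(e^{i\theta})|$.*

We do not treat non-Gaussian noise, an added harmonic signal, or degrees outside these two ranges.

For autoregressions fitted to noise, Onatski and Uhlig [3] proved that the roots become uniformly distributed on the circle when $\ln N\ll n\ll N^{1/3}$. Zaporozhets [4] recently characterized concentration at the circle for arbitrary Szegő polynomials. Neither result concerns the scale $1/n$.

On that scale much is known for a *fixed* weight, through the work of Szabados [5], Simon [6], and Martínez-Finkelshtein, McLaughlin and Saff [7, 8]. The expansion of [7] applies to our weight only for $n\gg N^2$, because $X$ has zeros at distance of order $N^{-2}$ from the circle. The closest result is [8]. For finitely many fixed singularities on the circle, it shows that the roots are equispaced along a curve determined by a sum of simple fractions. In Theorem 1 about $N^2/n$ zeros of $X$ act as such singularities. Their number diverges, they approach one another, and the rest of the weight oscillates on the scale $1/N$.

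In Section III we show that these zeros form a Poisson process with independent uniform phases. At distance $N^{-2}$, the Poisson limit is due to Michelen and Sahasrabudhe [9], and was extended by Cook, Nguyen, Yakir and Zeitouni [10]. We need other distances as well, and a phase which depends on all the zeros.

In Section IV we approximate $\Phi_n$ by adding the contributions of the individual zeros. The two-term form of the approximation goes back to Geronimo and Case [11] and to [7]. We bound its error by an orthogonality argument of Prager–Synge type [12], in which the repulsion between zeros of $X$ supplies the required accuracy.

In Section V we deduce the theorems. Cauchy laws for random sums of simple fractions are familiar in spectral theory [13]; here the phases make the law isotropic in the plane. Two groups of local estimates are proved in the Appendix.

## II. Notations and scales

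Put $L=n+N$. From now on $\lambda$ denotes the equivalent quantity $N/L$, and
$$K=N^2/L=\lambda^2L .$$
Throughout, $\lambda\to0$ and $K\to\kappa\in(0,\infty]$. For an absolute constant $\epsilon\in(0,1/10)$, fixed in Section IV C, let
$$\tau=\frac{2\pi}{\lceil L\lambda^\epsilon\rceil},\qquad T=L\tau\asymp\lambda^{-\epsilon},\qquad\Lambda=N^2\tau=KT .$$
Thus $1/L\ll\tau\ll1/N$ and $\Lambda\to\infty$. All estimates are for large $N$. The constants $C$, including those in exponents, do not depend on $N$, $n$ or $\epsilon$. The norm $\|\cdot\|$ and scalar product $(\cdot,\cdot)$ are those of $L^2(\mathbb T,d\theta/2\pi)$.

Let $a_1,\dots,a_N$ be the zeros of $X$, each zero $\zeta$ outside the disk being replaced by $1/\bar\zeta$. Almost surely they are distinct and $0<|a_j|<1$. Put
$$p=\prod_j(z-a_j),\qquad p^*=\prod_j(1-\bar a_jz),\qquad B=p/p^*,\qquad Q=p\,\Phi_n .$$
On the circle $|X|=\sigma_\infty|p|$. Hence, with $\mathcal P_{n-1}$ the polynomials of degree less than $n$,
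$$Q\perp p\,\mathcal P_{n-1},\qquad\|Q\|^2=\sigma_n^2/\sigma_\infty^2.\tag{2.1}$$
We also write
$$a_j=e^{i\theta_j-y_j/L},\qquad\omega_j=1-|a_j|^2,\qquad\gamma_j=\frac{a_j^L}{B'(a_j)},\qquad\psi_j=\arg\gamma_j .$$
Finally, $z_I=e^{iI\tau}$ are the points of a grid on the circle, and $d_I(z)=\max(1,|z-z_I|/\tau)$.

## III. Zeros of the sample near the unit circle

### A. Local estimates

The facts in this subsection are proved in the Appendix.

On $\mathcal A=\{||z|-1|\le1/N,\ \operatorname{Im}z\ge1/N\}$, the correlation functions of the zeros of $X$ satisfy
$$\rho_k(\zeta_1,\dots,\zeta_k)\le C_kN^{2k}\prod_{i<j}\min(1,N|\zeta_i-\zeta_j|)^2.\tag{3.1}$$
If $N(|\zeta_i|-1)\to0$, $N\operatorname{Im}\zeta_i\to\infty$ and $N|\zeta_i-\zeta_j|\to\infty$ for $i\ne j$, then
$$N^{-2k}\rho_k\to(12\pi)^{-k}.\tag{3.2}$$
The event $\mathcal G$ that $X$ has no zero with $||z|-1|\le100\tau$ and $|\operatorname{Im}z|\le1/N$ has probability tending to one. On $\mathcal G$, all zeros this close to the circle lie in $\mathcal A$ or its mirror image.

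For a fixed integer $\ell\ge2$, let $\mu_I=\max_{|z-z_I|\le\tau}|p|$, and let $D_I\ge1$ be the least number such that
$$|p(z)|\le D_I\,\mu_I\,d_I(z)^\ell\qquad\text{for }||z|-1|\le1/N.\tag{3.3}$$
Then
$$\mathbb E\,D_I^{\ell/2}\le C.\tag{3.4}$$

Let $m_I$ be the number of $a_j$ within $20\tau$ of $z_I$, and let $B_I$ be $B$ with their factors removed. There is an absolute integer $C_0$, independent of $\ell$, such that the following hold for $|t-z_I|\le5\tau$:
$$|p(t)|\ge\frac{\mu_I}{CT^{2\ell}D_I^{C_0}}\quad\text{outside exceptional disks of total diameter}<\frac1{9L},\tag{3.5}$$
$$|p'(t)|\ge\frac{\mu_I}{C\tau D_I^{C_0}}\quad\text{if }m_I=1\text{ and }p(t)=0,\tag{3.6}$$
$$|B_I'(t)/B_I(t)|\le C\ln(2D_I)/\tau.\tag{3.7}$$
We take $\ell=80(C_0+1)$.

### B. Isolated zeros

Choose $\phi_I\in[I\tau,I\tau+\tau/2]$ so that the segment $\{re^{i\phi_I}:|r-1|\le2\tau\}$ avoids the exceptional disks of indices $I-1$ and $I$. Choose $r_I^-\in[1-2\tau,1-\tau]$ and $r_I^+\in[1,1+1/L]$ so that the circles with these radii avoid the exceptional disks of index $I$. The boxes
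$$\Omega_I=\{re^{i\theta}:\ r_I^-<r<r_I^+,\ \phi_I<\theta<\phi_{I+1}\}$$
lie within $3\tau$ of $z_I$, and (3.5) holds on $\partial\Omega_I$.

Let $S$ be the set of those $a_j$ which lie in a box with $D_I\le1/\lambda$ and have no other zero of $p$ within $50\tau$. A box is *bad* if it contains a zero not in $S$. By (3.1) with $k=2$, and (3.4),
$$\mathbb E\big[1_{\mathcal G}\,\#\{a_j\in\Omega_I\setminus S\}\big]\le C(N\tau)^6=C\lambda^6T^6.\tag{3.8}$$
Also $\mathbb E[1_{\mathcal G}|S|]\le C\Lambda$.

For $a_j\in S\cap\Omega_I$ we have $B'(a_j)=B_I(a_j)/\omega_j$, and the right side of (3.7) is $o(L)$. Since $|B_I|=1$ on the circle, integration along the radius gives, uniformly on $S$,
$$\gamma_j=\omega_je^{-y_j'+i\psi_j},\qquad y_j'=(1+o(1))y_j,\qquad L\omega_j=(2+o(1))y_j.\tag{3.9}$$

### C. Poisson limit with phases

Suppose $K\to\infty$. Fix $\theta\ne0,\pi$ and put $x_j=K(\theta_j-\theta)$, with $|\theta_j-\theta|\le\pi$. We claim that, on bounded windows,
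$$\{(x_j,y_j,\psi_j)\}\ \Longrightarrow\ \text{the Poisson process of intensity }\ \frac{dx\,dy}{6\pi}\,\frac{d\psi}{2\pi}.\tag{3.10}$$
The processes at two such angles $\theta$ and $\theta'\neq\pm\theta$ are asymptotically independent. If $K\to\kappa<\infty$, the same limit holds with $x_j=K\theta_j$, on windows where $\theta_j$ stays in a compact part of $(0,\pi)$.

By symmetry we may work in the upper half-plane, with a window $\mathcal W$ which may have two components. It meets $O(\lambda^{-2}T^{-1})$ boxes. By (3.8), all its points belong to $S$ with probability tending to one.

The area element is $(1+o(1))\,dx\,dy/N^2$, and both sides of the circle contribute. Thus (3.1), (3.2) and dominated convergence give the Poisson factorial moments of $\{(x_j,y_j)\}$. It remains to treat the phases.

Tag a zero $\zeta$ of $X$ in $\mathcal W$, and write $X=q_\zeta Y$ with $q_\zeta=(z-\zeta)(z-\bar\zeta)$. The Jacobian of a factorization is the resultant of the factors. Hence, for bounded $F$,
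$$\mathbb E\sum_{\zeta\in\mathcal W}F(\zeta,Y)=\int_{\mathcal W}\!\int F\,\Pi\;dY\,d^2\zeta,\qquad\Pi(\zeta,Y)\propto\operatorname{Im}\zeta\;|Y(\zeta)|^2\,e^{-N\|q_\zeta Y\|^2/2}.\tag{3.11}$$
This measure has bounded mass. Given $\zeta$, the coefficient vector $c$ is standard Gaussian on the codimension-two space $\{X(\zeta)=0\}$, reweighted by $|X'(\zeta)|^2$. The normalized weight has second moment at most $3$. So bounds in probability may be checked without the weight.

Fix a real $\chi$, and replace $\zeta$ by $\zeta'=\zeta e^{i\chi/L}$ while keeping $Y$. We show that $\Pi(\zeta',Y)/\Pi(\zeta,Y)\to1$ in measure.

First, $X'(\zeta)/N$ is asymptotically a nondegenerate complex Gaussian, and $X''=O_P(N^2)$ within $1/N$ of $\zeta$. Taylor's formula gives $Y(\zeta')/Y(\zeta)=1+O_P(\lambda)$.

Second, $q_{\zeta'}=q_\zeta+\delta z$ with $\delta=O(1/L)$. So $N\|q_\zeta Y\|^2$ changes by
$$2\delta\,c^{\mathsf T}\mathsf Mc+\delta^2|\mathsf Mc|^2,$$
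where $\mathsf M$ is the strictly triangular Toeplitz matrix, of size $N+1$, of the Taylor coefficients of $z/q_\zeta$. Its entries are bounded, so its Hilbert–Schmidt norm is $O(N)$. Its trace is zero, so its compression to a subspace of codimension two has trace $O(N)$. The change is therefore $O_P(\lambda)$, and the ratio of densities tends to one.

The rotation changes the mass of the window by $O(K/L)=o(1)$. It follows that the measure (3.11) is invariant under the rotation up to $o(1)$ in total variation.

The number of points in $\mathcal W$ has bounded second moment, so under (3.11) we may again assume that they all lie in $S$. The rotation multiplies the Blaschke factors of the two moved zeros by $1+O(1/T)$ at all points of the disk at distance at least $\tau$ from them. The untagged phases thus change by $o(1)$. By (3.7) the tagged phase changes by $\chi+o(1)$, while the tagged position changes by $o(1)$.

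In any subsequential limit, the conditional law of the phases given the positions is therefore invariant under rotation of any single phase. It is the product of uniform laws, which proves (3.10).

## IV. Approximate form of the Szegő polynomial

### A. The trial function

For $a_j\in S$ put
$$r_j=\frac{\omega_je^{i\psi_j}}{2\sinh y_j'},\qquad u_j=\frac{\omega_j}{e^{2y_j'}-1}.$$
By (3.9), these numbers solve
$$r_j=\gamma_j(1+u_j/\omega_j),\qquad u_j=\gamma_j\bar r_j/\omega_j,\tag{4.1}$$
and they satisfy
$$Lr_j=\frac{y_je^{i\psi_j}}{\sinh y_j}+o(1),\qquad Lu_j=\frac{2y_j}{e^{2y_j}-1}+o(1),\qquad L|r_j|+Lu_j\le Ce^{-y_j/2}.\tag{4.2}$$
Define
$$R=\sum_{S}\frac{r_j}{z-a_j},\qquad U=\sum_{S}\frac{u_j}{1-\bar a_jz},\qquad Q_0=z^L(1+U)-BR .$$
The function $Q_0$ is holomorphic on the closed disk. The aim of this section is the estimate
$$\|Q-Q_0\|=o_P(\lambda^2).\tag{4.3}$$

Since $R$ has only negative frequencies, $BR$ is orthogonal to every polynomial multiple of $p$. Also $z^L(1+U)$ is orthogonal to the polynomials of degree less than $L$. With (2.1), this gives $Q_0-Q\perp p\,\mathcal P_{n-1}$. Consequently, for *every* monic polynomial $\Psi$ of degree $n$,
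$$\|Q-Q_0\|\le\|p\,(f-\Psi)\|,\qquad f=Q_0/p.\tag{4.4}$$

### B. Removal of the poles

Write $F^\#(z)=\overline{F(1/\bar z)}$ and $\tilde f=z^nf^\#$. Both $f$ and $-\tilde f$ have the form
$$F=z^LG/p-H/p^*,$$
with $(G,H)=(1+U,R)$ and $(R^\#,1+U^\#)$ respectively. In each case $G$ is holomorphic on the closed disk. The only poles of $F$ in the disk are simple poles at the $a_j$.

If $a_j\notin S$, the residue is that of $z^LG/p$. If $a_j\in S$, it is $\eta_j/p'(a_j)$, where $\eta_j=a_j^LG(a_j)-B'(a_j)\operatorname{Res}_{a_j}H$. The diagonal terms cancel by (4.1), so that
$$|\eta_j|\le\Big|\sum_{a_k\in S,\ k\ne j}\frac{v_k}{1-\bar a_ka_j}\Big|,\tag{4.5}$$
with $v_k=u_k$ in the first case and $v_k=\bar r_k$ in the second.

Let $M=\lceil1/\tau\rceil$ and $h(w)=\big(M^{-1}\sum_{i=1}^Mw^i\big)^{\ell+2}$. Then $h(0)=0$, $h(1)=1$ and $\deg h\le n$. Moreover,
$$|h(z/t)|\le Cd_I(z)^{-\ell-2}\qquad\text{for }|t-z_I|\le3\tau,\ \ ||z|-1|\le5\tau.\tag{4.6}$$
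Put
$$e_F(z)=\sum_{j=1}^N(\operatorname{Res}_{a_j}F)\,\frac{h(z/a_j)}{z-a_j}.$$
The function $\Psi=f-e_f-z^ne_{\tilde f}^{\#}$ has no finite pole. At infinity $f=z^n+O(z^{n-1})$, and both subtracted terms are $O(z^{n-1})$; for the second we use $h(0)=0$. Thus $\Psi$ is monic of degree $n$, and (4.4) gives
$$\|Q-Q_0\|\le\|pe_f\|+\|pe_{\tilde f}\|.\tag{4.7}$$

We need a bound for sums like (4.5). Let $s\ge\tau$ be small, with $2\pi/s$ an integer. Let $\nu_J$ count the points of $S$ with argument in $[Js,(J+1)s)$, and put
$$W_J^s=\max_{v=u,\bar r}\ \sup_{|t-e^{iJs}|\le4s}\Big|\sum_{a_k\in S,\ |a_k-e^{iJs}|>10s}\frac{v_k}{1-\bar a_kt}\Big| .$$
Then, for $1<q<\infty$,
$$\|W^s\|_{\ell^q}\le C_q(Ls)^{-1}\|\nu\|_{\ell^q}.\tag{4.8}$$

Indeed, $|v_k|\le C/L$, so each term from an arc $J'$ at cyclic distance $|J-J'|\le30$ is $O(1/(Ls))$. In each other term, replace $t$ by $e^{iJs}$ and $a_k$ by $e^{iJ's}$. The error is $O(1/(Ls|J-J'|^2))$, a summable kernel. What remains is a convolution with $(1-e^{iJs})^{-1}$, $|J|>30$. By M. Riesz's theorem on the discrete Hilbert transform, its norm on $\ell^q$ is at most $C_q/s$.

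Write $W_I=W_I^\tau$. For $s=\tau$ we have $\nu_I\le1$, so
$$\tau\sum_IW_I^q\le C_qT^{-q}.\tag{4.9}$$

We now split $e_F$ into three kinds of terms.

*A zero $a_j\in S\cap\Omega_I$.* Its term is estimated directly by (3.3), (3.6) and (4.6).

*The zeros in a bad box $\Omega_I$.* No point of $S$ lies within $47\tau$ of $z_I$. So $G$ is holomorphic on the closed box, where $|G|\le C(1+W_I)$ and $|t|^L\le e$. For $z$ outside the box, these terms add up to
$$\frac1{2\pi i}\oint_{\partial\Omega_I}\frac{t^LG(t)}{p(t)}\,\frac{h(z/t)}{z-t}\,dt,\tag{4.10}$$
which is estimated by (3.3), (3.5) and (4.6).

In these two cases we first take $|z-z_I|\ge5\tau$. After multiplication by $p(z)$ the terms are polynomials, so the maximum principle extends the bound to $|z-z_I|<5\tau$.

*The zeros in no box.* Join the inner sides of the boxes by radial segments at the angles $\phi_I$. The resulting curve encloses exactly these zeros. Their terms add up to the integral (4.10) over this curve, since $t^Lh(z/t)$ is regular at $t=0$. On the part of the curve with index $I$, (3.5) holds, $|t|^L\le e^{-T}$ and $|G|\le C(1+W_I)$. Also $|z-t|\ge\tau$ for $|z|=1$.

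Together these bounds give, for $|z|=1$,
$$|pe_F(z)|\le CT^{2\ell}\sum_ID_I^{C_0+1}\,b_I\,d_I(z)^{-2},$$
$$b_I=\sum_{a_j\in S\cap\Omega_I}|\eta_j|+(1+W_I)\big(1_{\{\Omega_I\text{ bad}\}}+e^{-T}\big).$$
Since $\sum_Id_I^{-2}\le C$ and $\int d_I^{-2}\,d\theta\le C\tau$, the Cauchy–Schwarz inequality yields
$$\|pe_F\|^2\le CT^{4\ell}\,\tau\sum_ID_I^{2C_0+2}\,b_I^2.\tag{4.11}$$

### C. Size of the error

Write $\langle g\rangle=\mathbb E[1_{\mathcal G}\,\tau\sum_Ig_I]$. A box contains at most one point of $S$, and $|\eta_j|\le W_I$. So $\langle b^4\rangle\le C$ by (4.9). We claim that
$$\langle b^2\rangle\le C\lambda^5T^5.\tag{4.12}$$
The term with $e^{-T}$ is negligible. By Hölder's inequality and (3.8), the bad boxes contribute at most
$$\langle(1+W)^{12}\rangle^{1/6}\langle1_{\rm bad}\rangle^{5/6}\le C\lambda^5T^5 .$$

To estimate the $\eta_j$, take $s=2\pi/\lceil\Lambda\rceil$. If $a_j$ lies in the $J$th arc, (4.5) gives
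$$|\eta_j|\le W_J^s+\frac CL\sum_{a_k\in S:\ 50\tau\le|a_k-a_j|\le14s}\frac1{|a_k-a_j|}.\tag{4.13}$$
By (3.1), $\mathbb E[1_{\mathcal G}\nu_J^3]\le C$. Hölder's inequality and (4.8) with $q=3$ then give
$$\tau\,\mathbb E\Big[1_{\mathcal G}\sum_J\nu_J(W_J^s)^2\Big]\le\frac{C\tau}{L^2s^3}\le C\lambda^6T^4.$$

In the second term of (4.13), replace each $a_k\ne\bar a_j$ on the other side of the real axis by $\bar a_k$. This is also a zero of $p$, and is closer to $a_j$. Keep a possible term $a_k=\bar a_j$ apart. Expand the square and use (3.1), with $k=2,3$ for the main sum and $k=1$ for the conjugate term. The contribution to $\langle b^2\rangle$ is at most
$$\frac{C\tau}{L^2}\Big[\Lambda^2\int_0^\infty\frac{\min(1,Nx)^2}{x^2}\,dx+\Lambda^3\Big(\int_\tau^{Cs}\frac{dx}x\Big)^2+\Lambda\int_{1/N}^\infty\frac{dx}{x^2}\Big]\le C\lambda^5T^3.$$
The first integral is $2N$; this is where the repulsion of the zeros is used. We have proved (4.12).

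Finally, by (3.4) and the choice of $\ell$,
$$\langle D^{2C_0+2}b^2\rangle\le\langle b^2\rangle^{9/10}\langle D^{40(C_0+1)}\rangle^{1/20}\langle b^4\rangle^{1/20}\le C\lambda^{9/2}T^5 .$$
With (4.7) and (4.11), we get $\mathbb E[1_{\mathcal G}\|Q-Q_0\|^2]\le C\lambda^{9/2}T^{4\ell+5}$. Any $\epsilon<1/(8\ell+10)$ now gives (4.3).

## V. Asymptotic distribution of the roots

The radius of the roots near the angle $\theta$ will be governed by
$$V(\theta)=\lambda^{-2}R(e^{i\theta})=\frac1K\sum_S\frac{Lr_j}{e^{i\theta}-a_j}.$$
We first find the distribution of $|V|$ under $d\theta/2\pi$.

### A. Degrees $N\ll n\ll N^2$

The limiting sum is not absolutely convergent, so we cut off its long-range part. Fix $A\ge1$, put $\varrho=e^{A/K}$, and let
$$V_A(\theta)=V(\theta)-\lambda^{-2}R(\varrho e^{i\theta}).$$
The $j$th term of $V_A$ is bounded by
$$\frac{CAe^{-y_j/2}}{|x_j|(A+|x_j|)}.$$
The power $2/3$ of this function is integrable in $(x,y)$. By (3.1) with $k=1$, and subadditivity of $t^{2/3}$, the terms outside a large window or with very small $|x_j|$ are uniformly negligible in probability. So (3.10) and (4.2) give, for $\theta\ne0,\pi$,
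$$e^{i\theta}V_A(\theta)\Longrightarrow Z_A=\sum\frac{ye^{i\psi}}{\sinh y}\,\frac{A}{-ix(A-ix)},$$
where the sum runs over the Poisson process. The limits at almost every pair of angles are independent. By Chebyshev's inequality, the distribution of $|V_A|$ under $d\theta/2\pi$ converges in probability to the law of $|Z_A|$.

Next we bound $V-V_A$. The function $\lambda^{-2}\varrho zR(\varrho z)$ is the part with nonpositive frequencies of
$$\Sigma(\theta)=\frac1K\sum_SLr_j\,\frac{\varrho^2-|a_j|^2}{|\varrho e^{i\theta}-a_j|^2}.$$
The terms of $\Sigma$ are bounded by $CAe^{-y_j/2}/(A^2+x_j^2)$. By (3.1), applied in each half-plane, $1_{\mathcal G}\Sigma(\theta)$ has second moment bounded uniformly in $\theta$. For $\theta\neq0,\pi$ it converges in law to
$$\sum\frac{ye^{i\psi}}{\sinh y}\,\frac{2A}{A^2+x^2},$$
which has mean zero and second moment $C/A$. Hence
$$\limsup\,\mathbb E[1_{\mathcal G}\|\Sigma\|_{L^1}]\le CA^{-1/2}.$$
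By Kolmogorov's theorem [14], the projection on nonpositive frequencies maps $L^1$ into weak $L^1$. So $V-V_A\to0$ in measure for $\mathbb P\otimes d\theta$, when $N\to\infty$ and then $A\to\infty$.

It remains to let $A\to\infty$ in $Z_A$. The exponential formula for Poisson sums and dominated convergence give, for complex $v$,
$$-\ln\mathbb E\,e^{i\operatorname{Re}(\bar vZ_A)}\to\frac1{6\pi}\int_0^\infty\!dy\int_0^{2\pi}\!\frac{d\psi}{2\pi}\int_{\mathbb R}\Big(1-\cos\frac{|v|\,y\cos\psi}{x\sinh y}\Big)dx=\frac{\pi}{12}|v|.$$
Here we used $\int_{\mathbb R}(1-\cos(b/x))\,dx=\pi|b|$, the mean value $2/\pi$ of $|\cos\psi|$, and $\int_0^\infty y\,dy/\sinh y=\pi^2/4$.

The limit is the isotropic Cauchy law, with density $\frac{c}{2\pi}(c^2+|z|^2)^{-3/2}$ and $c=\pi/12$. Therefore, in probability, for every $t>0$,
$$\frac1{2\pi}\big|\{\theta:|V(\theta)|>t\}\big|\longrightarrow\big(1+(12t/\pi)^2\big)^{-1/2}.\tag{5.1}$$

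### B. Degrees of order $N^2$

Let $K\to\kappa<\infty$. We have $\int|e^{i\theta}-a|^{-2/3}d\theta\le C$ uniformly in $a$. By (3.1) and (4.2), the terms of $V$ with $y_j>A$ or $|\sin\theta_j|<1/A$ are therefore negligible in $L^{2/3}(\mathbb T)$, in probability, as $A\to\infty$. The other terms converge by (3.10), conjugate zeros having opposite phases. Thus
$$V\Longrightarrow Z^{(\kappa)}\quad\text{in }L^{2/3}(\mathbb T).\tag{5.2}$$
For fixed $\theta$, conditioning on everything except one phase shows that $Z^{(\kappa)}(e^{i\theta})\neq0$ almost surely.

In both ranges, then, $\ln|V|$ is tight under $\mathbb P\otimes d\theta/2\pi$.

### C. Position and spacing of the roots

In this subsection, probability refers to $\mathbb P\otimes d\theta/2\pi$ unless stated otherwise. Fix $A$ and consider the points
$$z=\exp\Big(i\theta+\frac{2\ln\lambda+v}L\Big),\qquad|v|\le A.\tag{5.3}$$
They lie in a fixed nontangential sector at $e^{i\theta}$, at distance $O(\ln(1/\lambda)/L)\ll\tau$ from its vertex. The following estimates hold in probability, uniformly in $v$.

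First, $Q(z)-Q_0(z)=o(\lambda^2)$. This follows from (4.3), because the nontangential maximal function of an $H^2$ function is bounded in $L^2$ by a constant times its norm [14].

Second, let $z_I$ be the grid point nearest to $e^{i\theta}$. By (3.1), (3.4) and (4.9), with probability tending to one we have $m_I=0$, $D_I\le1/\lambda$ and $W_I=o(1)$. Then $p(z)\ne0$ and $U(z)=o(1)$. By (3.7),
$$B(z)=B(e^{i\theta})+O\big(\ln^2(1/\lambda)/T\big).$$

Third, $R(z)=R(e^{i\theta})+o(\lambda^2)$. To see this, discard the angles within $1/(\Lambda T)\gg\tau$ of an argument of $S$; their measure is $O_P(1/T)$. For the other angles,
$$|R(z)-R(e^{i\theta})|\le\frac{C\tau}L\sum_S|\theta-\theta_j|^{-2}.$$
The integral of this bound over those angles is $O_P(\tau\Lambda^2T/L)=O_P(\lambda^4T^4)$.

Since $z^L=\lambda^2e^{iL\theta+v}$, we obtain
$$\lambda^{-2}Q(z)=e^{iL\theta+v}-B(e^{i\theta})V(\theta)+o(1).\tag{5.4}$$
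Here $|B(e^{i\theta})|=1$, $\ln|V|$ is tight, and $A$ is arbitrary. Fix $k$ and $\delta$. By Rouché's theorem, with probability tending to one there is a regular root $z(\theta)$ of $\Phi_n$ such that
$$|\arg z(\theta)-\theta|\le\frac{\pi(1+\delta)}L,\qquad\Big|\ln\frac{|z(\theta)|^n}{\lambda^2}-\ln|V(\theta)|\Big|<\delta .$$
We could replace $L$ by $n$ because $n/L\to1$ and $\lambda\ln\lambda\to0$.

To pass from angles to roots, fix the sample. Each root equals $z(\theta)$ on a set of angles of normalized measure at most $(1+\delta)/n$. So the image of $d\theta/2\pi$ under $\theta\mapsto z(\theta)$ is at most $1+\delta$ times the empirical distribution of the roots. Its mass is $1-o_P(1)$. The two measures therefore differ by at most $2\delta+o_P(1)$ in total variation.

Since $\delta$ is arbitrarily small, the roots crystallize, and the empirical distribution of $\lambda^{-2}|z|^n$ has the same limit as the distribution of $|V|$. Now (5.1), with $t=\frac\pi{12}e^{\xi/2}$, gives (1.3). Likewise (5.2) gives Theorem 2.

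### D. The prediction error

Since $Q$ is monic of degree $L$ and orthogonal to $BR$, we have $(Q,Q_0)=1+U(0)$. By (2.1) and (4.3),
$$\lambda^{-2}\Big(\frac{\sigma_n^2}{\sigma_\infty^2}-1\Big)=\frac1K\sum_SLu_j+o_P(1).$$
Let $K\to\infty$. By (3.8), only $o_P(K)$ zeros with bounded $y_j$ are missing from $S$. By (3.1) and (4.2), large $y_j$ contribute little. For the remaining sum, (3.1) and (3.2) with $k=1,2$ give convergence of the mean and vanishing of the variance. The limit is
$$\frac{2\pi}{6\pi}\int_0^\infty\frac{2y\,dy}{e^{2y}-1}=\frac{\pi^2}{36}.$$
This is (1.4), and Theorem 1 is proved.

## Appendix: Local estimates for the sample polynomial

### 1. Correlation functions

The Kac–Rice formula [15] expresses $\rho_k$ as the density of $(X(\zeta_1),\dots,X(\zeta_k))$ at zero, multiplied by
$$\mathbb E\Big[\prod_i|X'(\zeta_i)|^2\ \Big|\ X(\zeta_1)=\dots=X(\zeta_k)=0\Big].$$
We use divided differences, as do Nazarov and Sodin [16].

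It suffices to prove (3.1) along sequences for which the points split into clusters of diameter $O(1/N)$, at mutual distances $\gg1/N$. For each cluster choose a base point $w\in\mathbb T$ at distance $O(1/N)$. Passing to a subsequence, we may assume that either $N\operatorname{Im}w\to\infty$ or $w=\pm1$. We may also assume that the coordinates $u_i$, defined by $\zeta_i=w(1+u_i/N)$, converge.

The covariances of the functions $X(w(1+u/N))$ are geometric sums. They converge locally uniformly to those of independent functions
$$\int_0^1e^{us}\,d\beta(s),$$
one for each cluster. Here $\beta$ is a complex Brownian motion in the first case and a real one in the second.

In each cluster, replace the values by the Newton divided differences at the $u_i$. The limiting real Gaussian vector is nondegenerate, because the functions $s^je^{us}$ are linearly independent. In the real case this also uses that the $u_i$ lie strictly on one side of the real axis.

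The change of variables bounds the density at zero by $C\prod|u_i-u_j|^{-2}$, the product running over pairs within a cluster. Given that the values vanish, the $u$-derivative at $u_i$ is $\prod_{j\ne i}(u_i-u_j)$ times a divided difference of bounded variance. So the conditional expectation is at most $CN^{2k}\prod|u_i-u_j|^4$. This proves (3.1).

In the situation of (3.2), each cluster is one point with $u\to0$. Its value has limiting density $1/\pi$ at zero, and its $u$-derivative has conditional variance tending to $\frac13-\frac14=\frac1{12}$. This proves (3.2).

For real $\beta$, the limiting function almost surely does not vanish at $u=0$. Its nonreal zeros have an absolutely continuous intensity, so it has no zero on the imaginary axis. Since $N\tau\to0$, Hurwitz's theorem gives $\mathbb P(\mathcal G)\to1$.

### 2. Moments of $D_I$

Let $P=\sigma_\infty p$, so that $|P|=|X|$ on the circle. For $q\ge1$, $|P|^q$ is subharmonic inside the circle and $|P/z^N|^q$ outside. Hence $\mathbb E|P(z)|^q\le C_q$ for $|z|\le1+3/N$. Cover the annulus by disks of radius $2/N$ and use the sub-mean-value inequality. This shows that
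$$\mathcal M=\sup_{||z|-1|\le1/N}\frac{|P(z)|}{\max(1,N|z-z_I|)^2}$$
has bounded moments of all orders.

Let $\Delta\in\mathbb C^{\ell+1}$ be the vector of Newton divided differences of $u\mapsto X(z_Ie^{iu/N})$ at the nodes $jN\tau/\ell$, $0\le j\le\ell$. Then
$$|\Delta|\le C(N\tau)^{-\ell}\sigma_\infty\mu_I .$$
Apply the maximum principle to $P(z)/(z-z_I)^\ell$ on $\tau\le|z-z_I|\le1/N$, and use the definition of $\mathcal M$ farther away. We get
$$D_I\le1+C\mathcal M/|\Delta|.$$

The matrix $\mathbb E\Delta\Delta^*$ tends to the Gram matrix of the functions $(is)^j/j!$ on $[0,1]$, so it is bounded below by some $c>0$. Consider the real covariance form of $\Delta$ on $\mathbb R^{2\ell+2}$. Its values at unit vectors $\alpha$ and $i\alpha$ add up to at least $c$, and every real subspace of dimension $\ell+2$ contains such a pair. So at least $\ell+1$ of its eigenvalues are at least $c/2$.

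It follows that $\mathbb P(|\Delta|<x)\le Cx^{\ell+1}$ and $\mathbb E|\Delta|^{-\ell}\le C$. The Cauchy–Schwarz inequality gives (3.4).

### 3. Lower bounds

Write $p=p_Ig$, where $p_I$ is monic and its zeros are the $m=m_I$ zeros within $20\tau$ of $z_I$. For $40\tau\le r\le1/N$, (3.3) and the maximum principle give
$$\frac{\mu_I}{(21\tau)^{m}}\le\max_{|z-z_I|\le\tau}|g|\le\max_{|z-z_I|\le r}|g|\le\frac{D_I\mu_I(r/\tau)^\ell}{(r/2)^{m}}.\tag{A1}$$
Taking $r=42T\tau$, we find
$$T^m\le D_I(42T)^\ell.\tag{A2}$$

Now take $r=42\tau$, and let $g_{\max}$ be the corresponding maximum. The function $\ln(g_{\max}/|g|)$ is nonnegative and harmonic within $20\tau$ of $z_I$. By (A1), it is at most $\ln(42^\ell D_I)$ at some point within $\tau$ of $z_I$. Harnack's inequality and the gradient estimate give, for $|t-z_I|\le10\tau$,
$$|g(t)|\ge\frac{\mu_I}{(21\tau)^m(42^\ell D_I)^{C_1}},\qquad\Big|\frac{g'(t)}{g(t)}\Big|\le\frac{C\ln(2D_I)}\tau,\tag{A3}$$
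with an absolute integer $C_1$. Put $C_0=C_1+2$.

The first bound with $m=1$ gives (3.6). The second gives (3.7), because $B_I=g/(z^{N-m}g^\#)$ and $N\le1/\tau$.

Cartan's lemma [17] states that a monic polynomial of degree $m$ has modulus at least $H^m$ outside disks whose radii add up to at most $2eH$. Apply it to $p_I$ with $H=1/(100L)$. Outside these disks, (A3) gives
$$|p(t)|\ge\mu_I\,(2100\,T)^{-m}(42^\ell D_I)^{-C_1}.$$
For large $N$, (A2) gives $(2100\,T)^m\le T^{2m}\le D_I^2(42T)^{2\ell}$. This proves (3.5).

## References

[1] G. A. Mezincescu, D. Bessis, J.-D. Fournier, G. Mantica and F. D. Aaron, *Distribution of roots of random real generalized polynomials*, J. Stat. Phys. **86** (1997); arXiv:chao-dyn/9606012.

[2] L. A. Shepp and R. J. Vanderbei, *The complex zeros of random polynomials*, Trans. Amer. Math. Soc. **347** (1995).

[3] A. Onatski and H. Uhlig, *Unit roots in white noise*, Econometric Theory **28** (2012).

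[4] D. Zaporozhets, *A criterion for the concentration of zeros of orthogonal polynomials on the unit circle, and random Verblunsky coefficients*, arXiv:2612.41390.

[5] J. Szabados, *On some problems connected with polynomials orthogonal on the complex unit circle*, Acta Math. Acad. Sci. Hungar. **33** (1979).

[6] B. Simon, *Fine structure of the zeros of orthogonal polynomials, I. A tale of two pictures*, Electron. Trans. Numer. Anal. **25** (2006).

[7] A. Martínez-Finkelshtein, K. T.-R. McLaughlin and E. B. Saff, *Szegő orthogonal polynomials with respect to an analytic weight: canonical representation and strong asymptotics*, arXiv:math/0502300.

[8] A. Martínez-Finkelshtein, K. T.-R. McLaughlin and E. B. Saff, *Asymptotics of orthogonal polynomials with respect to an analytic weight with algebraic singularities on the circle*, arXiv:math/0605715.

[9] M. Michelen and J. Sahasrabudhe, *Random polynomials: the closest roots to the unit circle*, arXiv:2010.10869.

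[10] N. A. Cook, H. H. Nguyen, O. Yakir and O. Zeitouni, *Universality of Poisson limits for moduli of roots of Kac polynomials*, arXiv:2105.08592.

[11] J. S. Geronimo and K. M. Case, *Scattering theory and polynomials orthogonal on the unit circle*, J. Math. Phys. **20** (1979).

[12] W. Prager and J. L. Synge, *Approximations in elasticity based on the concept of function space*, Quart. Appl. Math. **5** (1947).

[13] M. Aizenman and S. Warzel, *On the ubiquity of the Cauchy distribution in spectral problems*, Probab. Theory Related Fields **163** (2015).

[14] J. B. Garnett, *Bounded Analytic Functions* (Academic Press, 1981).

[15] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009).

[16] F. Nazarov and M. Sodin, *Correlation functions for random complex zeroes: strong clustering and local universality*, Comm. Math. Phys. **310** (2012).

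[17] B. Ya. Levin, *Lectures on Entire Functions* (American Mathematical Society, 1996).
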